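# Aliasing of Peer Effects in Discrete-Time Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far identification from periodically observed choices can be pushed in the peer effects model of Kashaev, Lazzati, and Xiao. Their result is generic and assumes simple eigenvalues, which we show the baseline model never has when there are three or more alternatives. We assume positive choice probabilities that do not depend on the agent's own current choice, and a non-resonance condition that holds for almost all revision rates. With three or more alternatives, identification is then global, for every network and every sampling interval. With two alternatives this improvement is impossible. If relative revision rates are known, global identification is guaranteed when the interval is at most $\pi$ times the fastest agent's mean time between revisions, and $\pi$ is sharp for every number of agents. At sufficiently long intervals, interacting agents can look independent and the direction of influence can be reversed. Under positivity and non-resonance, a sampling interval independent of the number of agents also suffices when revision rates are unknown but bounded and own choices matter.

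## 1. Introduction

Much of what we can learn about social influence comes from timing: if one agent tends to switch after another does, the second may be a peer of the first. Many datasets, however, record choices only at fixed dates. Several agents may have moved between two dates, and the order of their moves is lost. Different patterns of influence can then produce the same data. This is known as aliasing.

Kashaev, Lazzati, and Xiao (2023), henceforth KLX, develop a model in which $A$ agents revise their choices at Poisson times, and peers affect both consideration and preferences. They recover the network and the two mechanisms from the conditional choice probabilities (CCPs). Their Proposition 3.8 connects this analysis to data recorded every $\Delta$ units of time. It states that the CCPs and revision rates are *generically* identified under two conditions on the transition rate matrix. Its eigenvalues must be simple, and no two may differ by a nonzero integer multiple of $2\pi i/\Delta$. We call the second condition non-resonance.

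We determine how far this statement can be improved. We start by showing that, with three or more alternatives, the first condition never holds in the baseline model. This matters because KLX use three alternatives to separate consideration peers from preference peers. We therefore keep only non-resonance, which holds for every profile of CCPs and almost all revision rates. As in the baseline model, we assume that the CCPs are positive and do not depend on the agent's own current choice. The answer then depends on the size of the menu.

With three or more alternatives, there is no aliasing. The CCPs and revision rates are globally identified, whatever the network and the sampling interval (Proposition 3.1). Examples show that neither restriction on the CCPs can be dropped.

With two alternatives, the word "generically" cannot be removed. Let $\bar\lambda$ be the largest revision rate, and suppose relative rates are known. This covers the common rate that KLX use in their application. Identification is global if $\bar\lambda\Delta\le\pi$. For every $A\ge2$ and every larger value of $\bar\lambda\Delta$, we construct two observationally equivalent models (Proposition 3.3). The threshold does not shrink with $A$, although the expected number of revisions between observations can grow linearly in $A$.

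Two extensions relax the assumptions. The first allows own-choice dependence and unknown revision rates bounded by $\bar\lambda$. With $Y+1$ alternatives, positivity, and non-resonance, the transition rates are globally identified if $\bar\lambda\Delta\le1/(2\sqrt Y)$ (Proposition 4.1). The second also drops non-resonance. For a fixed menu, an interval of order $1/(\bar\lambda\sqrt A)$ then suffices (Proposition 4.2). We do not know whether these two bounds are sharp.

Finally, we place the results in the literature. Aliasing in econometrics goes back to Phillips (1973). The closest work is that of Blevins (2017, 2025), on which KLX build. He obtains generic identification from linear restrictions, such as the zeros implied by sequential moves. A generic statement about a class of matrices need not cover the lower-dimensional subset on which a particular network is true. Our Proposition 3.1 has no exceptional set apart from resonance.

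For general Markov chains, Speakman (1967) gave two generators with the same discrete-time transition matrix, and our examples adapt this cyclic construction to interacting agents. Cuthbert (1972), Singer and Spilerman (1976), and Casanellas, Fernández-Sánchez, and Roca-Lacostena (2023) study uniqueness and enumeration of generators. The standard guarantee in terms of rates is that $\Delta$ times the largest exit rate be below $\pi$ (see Bauer, Seifert, and van der Meer, 2024). In a network, this gives $\bar\lambda\Delta<\pi/A$.

Recovering a generator from its commutation with the observed transition operator is an idea used by Hansen and Scheinkman (1995) and, for sparse chains, by Barsotti, De Castro, Espinasse, and Rochet (2014). The latter assume that the commutation equations have a unique admissible solution and note that sufficient conditions are hard to obtain. We prove uniqueness results of this kind for sequential choice.

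Section 2 describes the model. Section 3 contains the main results, Section 4 the extensions, and Section 5 concludes. The proofs are in the Appendix.

## 2. The Model

### 2.1. Choices, Clocks, and Data

**Choice Configurations.** There are $A\ge2$ agents and a menu $\mathcal Y=\{0,1,\dots,Y\}$, $Y\ge1$. A configuration is a vector $y\in\mathcal Y^A$. We write $y_a^v$ for $y$ with its $a$-th component replaced by $v$. The distance $d(y,z)$ is the number of components in which $y$ and $z$ differ. Configurations at distance one are *adjacent*.

**Revision Process.** Agent $a$ has an independent Poisson clock with rate $\lambda_a>0$. When it rings at configuration $y$, she picks $v$ with probability $P_a(v\mid y)$. We call $(\lambda,P)$ a *structure*. Its transition rate matrix $W$ has zero row sums and off-diagonal entries
$$
W(y,y_a^v)=\lambda_aP_a(v\mid y)\quad(v\ne y_a),\qquad W(y,z)=0\quad\text{if }d(y,z)\ge2 .
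$$
Let $\Lambda=\sum_a\lambda_a$ and $\bar\lambda=\max_a\lambda_a$.

In KLX, $P_a$ is built from consideration probabilities and a choice rule, each depending on the choices of a group of peers. We work with $P$ directly, so our identification results cover all such primitives.

**Data.** The researcher observes the configuration every $\Delta$ units of time and so knows
$$
\mathcal P=e^{\Delta W}.
$$
This is Dataset 2 in KLX. We write $\omega=2\pi/\Delta$. Primes denote the objects of a competing structure.

**Example 1.** There are two agents and two alternatives, and $\lambda_1=\lambda_2=1$. Let $s_a=2y_a-1$. Both alternatives are always considered, and
$$
P_1(1\mid y)=\frac{1+\theta s_2}{2},\qquad P_2(1\mid y)=\frac{1-\theta s_1}{2},\qquad \theta\in(-1,1).
$$
If $\theta\neq0$, each agent is a preference peer of the other. For $\theta>0$, Agent 1 imitates and Agent 2 differentiates. If $\theta=0$, the network is empty.

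Let $C$ be the permutation matrix of the cycle $(0,0)\to(0,1)\to(1,1)\to(1,0)\to(0,0)$. Then
$$
W_\theta=\tfrac{1+\theta}{2}\,C+\tfrac{1-\theta}{2}\,C^{-1}-I .
$$
The eigenvalues are $0$, $-2$, and $-1\pm i\theta$. The eigenvectors can be chosen independently of $\theta$. $\square$

### 2.2. Main Assumptions

**Assumption 1 (Choice Probabilities).** For all $a$, $v$, and $y$:

(i) $P_a(v\mid y)$ does not depend on $y_a$; and

(ii) $P_a(v\mid y)>0$.

Part (i) holds in the baseline model of KLX, where an agent is not her own peer. It lets us read $\lambda_aP_a(v\mid y)$ from $W$ for every $v$, so $W$ determines the structure. Part (ii) is the property KLX use to obtain an equilibrium with full support.

**Assumption 2 (Non-Resonance).** No two eigenvalues of $W$ differ by a nonzero integer multiple of $i\omega$.

Repeated eigenvalues are allowed. We impose Assumption 2 only on the true structure. We call that structure *globally identified* if no other structure satisfying Assumption 1 generates the same $\mathcal P$.

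### 2.3. The Spectrum of the Revision Process

An agent who revises discards her previous choice. This forces one eigenvalue of $W$ to have high multiplicity. The next result records this fact and shows what non-resonance delivers on its own.

**Proposition 2.1.** *Suppose Assumption 1 holds.*

*(i) The number $-\Lambda$ is an eigenvalue of $W$ with geometric multiplicity at least $Y^A$. In particular, $W$ has a repeated eigenvalue whenever $Y\ge2$.*

*(ii) For every $P$, $\lambda$, and $\Delta$, the structure $(t\lambda,P)$ satisfies Assumption 2 for all but countably many $t>0$. Hence, for every $P$ and $\Delta$, Assumption 2 holds for Lebesgue-almost every $\lambda$.*

*(iii) Under Assumption 2, every matrix that commutes with $\mathcal P$ commutes with $W$. If $e^{\Delta W'}=\mathcal P$, then $WW'=W'W$, and $D=W-W'$ is diagonalizable with eigenvalues in $i\omega\mathbb Z$. This part does not require Assumption 1.*

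By part (i), the simple-eigenvalue hypothesis of KLX's Proposition 3.8 can be met in their baseline model only when choice is binary.

## 3. Empirical Content of Discrete-Time Data

By Proposition 2.1(iii), any structure that fits the data has a rate matrix that commutes with the true one. We now study what this implies.

### 3.1. Three or More Alternatives

Fix Agent $a$ and the choices of everyone else. This leaves $Y+1$ configurations, indexed by her choice $j$. Let $o_j$ be the total rate at which the *other* agents switch at configuration $j$, and define
$$
r_j=\lambda_aP_a(j\mid y),\qquad \rho_j=r'_j/r_j .
$$
On these configurations, $WW'=W'W$ gives
$$
\lambda'_a+o'_j-o'_l=\rho_j\,(\lambda_a+o_j-o_l)\qquad\text{for all }j\ne l. \tag{1}
$$
The two structures give Agent $a$ the same CCPs exactly when $\rho_j$ is constant in $j$. Suppose it is not, and let $j$ and $l$ have the largest and smallest ratios. Using a third alternative as a reference, we can deduce from (1) both $o_j<o_l$ and $o_l<o_j$. This contradiction drives our first main result.

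**Proposition 3.1.** *Suppose $Y\ge2$ and Assumptions 1 and 2 hold.*

*(i) Every structure that satisfies Assumption 1 and $W'\mathcal P=\mathcal PW'$ has $P'=P$.*

*(ii) The structure $(\lambda,P)$ is globally identified.*

**Remark 1.** The equation in part (i) is linear in the rates $\lambda'_aP'_a(v\mid y)$ and does not involve $\Delta$. Thus, the CCPs can be recovered from any admissible solution of a linear system, even if $\Delta$ is unknown. Propositions 3.1–3.6 of KLX can then be applied, under their own hypotheses, to recover the network and the two mechanisms.

The next example shows that positivity is needed. Section 4.1 shows that Assumption 1(i) is needed as well.

**Example 2.** Let $A=2$, $Y=2$, and $\lambda_1=\lambda_2=1$. If the other agent's choice is $v$, each agent picks $v+1$ with probability $p$ and $v-1$ with probability $1-p$ (mod 3). Assumption 1(ii) fails because she never picks $v$.

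Identify configurations with unit row vectors. Let $e_0,\dots,e_5$ be $(0,1),(2,1),(2,0),(1,0),(1,2),(0,2)$, with indices mod 6. Let $c_j=(j,j)$ and $E_j=e_j+e_{j+3}$. Then
$$
e_kW_p=p\,e_{k+1}+(1-p)e_{k-1}-e_k,\qquad c_jW_p=pE_j+(1-p)E_{j+2}-2c_j .
$$
Write $W_p=W_0+pG$. The matrices $W_0$ and $G$ commute: both are circulant on the $e_k$, and
$$
c_jW_0G=c_jGW_0=2E_{j+2}-E_j-E_{j+1}.
$$
Since $e_kG=e_{k+1}-e_{k-1}$ and $c_jG=-E_{j+1}G$, we have $G^3=-3G$. Hence, $e^{2\pi G/\sqrt3}=I$.

For $\Delta>4\pi/\sqrt3$, the values $p=1/2$ and $p'=1/2+2\pi/(\sqrt3\Delta)$ therefore generate the same data. The matrix $W_{1/2}$ is block triangular with symmetric diagonal blocks, so its eigenvalues are real and Assumption 2 holds. $\square$

### 3.2. Two Alternatives

Without a third alternative, Equation (1) leaves one possibility open. Call $-W(y,y)$ the *exit rate* at $y$. An agent's CCPs may differ across the two structures if her switch leaves the exit rate unchanged.

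**Proposition 3.2.** *Suppose $Y=1$ and Assumptions 1 and 2 hold. If no two adjacent configurations have the same exit rate, then the structure is globally identified. For every $P$ with no CCP equal to $1/2$, this condition holds for almost every $\lambda$.*

This gives an explicit sufficient condition for generic identification within each network. In Example 1 all exit rates are equal, and identification can fail.

**Example 1 (continued).** We have $e^{\Delta W_\theta}=e^{\Delta W_{\theta-\omega}}$. Both parameters are admissible when $\theta\in(\omega-1,1)$, and this interval is nonempty exactly when $\Delta>\pi$. If $\theta\Delta\notin\pi\mathbb Z$, the eigenvalues of $W_\theta$ are simple and non-resonant. So both eigenvalue conditions of KLX hold, yet the CCPs are not identified.

If $\Delta>2\pi$, we may take $\theta=0$. Two independent agents then generate the same data as two agents who respond to each other. $\square$

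One might expect larger networks to allow aliasing at shorter intervals, since the imaginary parts of the eigenvalues of $W$ can be of order $A$. Under non-resonance, they do not. When the clocks agree, commutation forces the difference between the two CCPs of each agent to be affine in the choices of the others. Thus, $D=W-W'$ maps affine functions to affine functions. On that space its eigenvalues have modulus below $2\bar\lambda$, while aliasing requires one of modulus at least $2\pi/\Delta$.

**Proposition 3.3.** *Suppose $Y=1$ and Assumptions 1 and 2 hold. Let $(\lambda',P')$ satisfy Assumption 1 and generate the same $\mathcal P$, with $\lambda'$ proportional to $\lambda$.*

*(i) We have $\lambda'=\lambda$. There are constants $c_a$ and $K_{ab}=-K_{ba}$ such that*
$$
P_a(1\mid y)-P'_a(1\mid y)=c_a+\sum_{b\ne a}K_{ab}\,y_b\qquad\text{for all }a\text{ and }y .
$$

*(ii) If $\bar\lambda\Delta\le\pi$, then $P'=P$.*

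*(iii) The constant $\pi$ is sharp. For every $A\ge2$, every common rate $\bar\lambda$, and every $\Delta>\pi/\bar\lambda$, there are structures satisfying the hypotheses with $P'\ne P$.*

Part (i) limits what can go wrong at longer intervals. The effect of $b$ on $a$ plus the effect of $a$ on $b$ is always identified. If all peer effects are known to be nonnegative, the data thus reveal which pairs of agents interact. They need not reveal who follows whom.

**Example 3.** Three agents with unit rates have
$$
P_a(1\mid y)=\tfrac12\,(1+\alpha s_{a-1}+\beta s_{a+1}),\qquad \alpha+\beta=\theta\in(0,1),
$$
where $s_a=2y_a-1$ and indices are mod 3. The values $(\alpha,\beta)=(\theta,0)$, $(0,\theta)$, and $(\theta/2,\theta/2)$ give a directed cycle, the reversed cycle, and the undirected triangle.

Each is a KLX model with positive peer effects in consideration only. Alternative 1 is chosen whenever it is considered. It is considered with probability $(1-\theta)/2$ plus $\theta$ times the share of peers who chose it.

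Let $t_a=s_{a-1}s_{a+1}$. Acting on functions, $W$ satisfies
$$
\begin{aligned}
Ws_a&=-s_a+\alpha s_{a-1}+\beta s_{a+1},\\
Wt_a&=-2t_a+\alpha t_{a+1}+\beta t_{a-1}+\theta,\\
W(s_1s_2s_3)&=-3s_1s_2s_3+\theta(s_1+s_2+s_3).
\end{aligned}
$$
On the span of $1$, $\sum_a s_a$, $\sum_a t_a$, and $s_1s_2s_3$, the matrix is triangular and depends only on $\theta$. The four functions $\sum_a\zeta^as_a$ and $\sum_a\zeta^at_a$, with $\zeta=e^{\pm2\pi i/3}$, complete a basis. They are eigenvectors, with eigenvalues
$$
-k-\frac\theta2\pm\frac{i\sqrt3}{2}(\alpha-\beta),\qquad k=1,2 .
$$
For $\Delta>4\pi/\sqrt3$, set $\theta=4\pi/(\sqrt3\Delta)$. All three networks then generate the same $\mathcal P$. The triangle has real eigenvalues, so it satisfies Assumption 2. $\square$

## 4. Extensions

### 4.1. Own Past Choices and Unknown Clocks

Section 4.1 of KLX lets an agent's behavior depend on her own current choice. This dependence is also standard in entry and exit games. The clocks can then no longer be separated from the probability of keeping the current choice, so our target is $W$.

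Let $\mathcal G(\bar\lambda)$ be the set of transition rate matrices on $\mathcal Y^A$ such that

- $W(y,z)>0$ if $d(y,z)=1$, and $W(y,z)=0$ if $d(y,z)\ge2$; and
- $\sum_{v\ne y_a}W(y,y_a^v)\le\bar\lambda$ for all $a$ and $y$.

In this section, $\bar\lambda$ is a known upper bound on the revision rates.

Proposition 3.1 fails in this class. Let $Y=2$, and take an isolated agent who moves from $v$ to $v+1$ at rate $\alpha$ and to $v-1$ at rate $\beta$ (mod 3). Her nonzero eigenvalues are $-\frac32(\alpha+\beta)\pm\frac{i\sqrt3}{2}(\alpha-\beta)$. As in Speakman (1967), shifting $\alpha-\beta$ by $4\pi/(\sqrt3\Delta)$ at fixed $\alpha+\beta$ leaves the data unchanged.

Nevertheless, the sampling frequency need not grow with the network. Suppose the largest eigenvalue modulus of $D=W-W'$ is $K\omega$. Then $D$ has at most $2K+1$ distinct eigenvalues, so no power of $D$ connects configurations at distance above $2K$. Together with positivity, this implies that at each configuration only about $K/\eta$ agents have rates that differ by a fraction $\eta$ across the two models. The eigenvalues of $D$ are then at most a constant times $K$, and $K$ cancels.

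**Proposition 4.1.** *Let $W,W'\in\mathcal G(\bar\lambda)$ satisfy $e^{\Delta W}=e^{\Delta W'}$, and suppose $W$ satisfies Assumption 2. If*
$$
\bar\lambda\Delta\le\frac1{2\sqrt Y},
$$
*then $W'=W$.*

In particular, consider the baseline binary model with unknown, heterogeneous rates bounded by $\bar\lambda$. Under non-resonance, the threshold for $\bar\lambda\Delta$ lies between $1/2$ and $\pi$ for every $A$.

### 4.2. Resonance

Assumption 2 cannot be dropped from Proposition 3.2.

**Example 1 (continued).** Let the two effects differ in size:
$$
P_1(1\mid y)=\frac{1+\alpha s_2}2,\qquad P_2(1\mid y)=\frac{1-\beta s_1}2 .
$$
Take $\alpha\ne\beta$ in $(0,1)$ and $\Delta=\pi/\sqrt{\alpha\beta}$. The exit rate is $1-(\alpha-\beta)s_1s_2/2$, so adjacent configurations never tie.

On the span of $s_1$ and $s_2$, $W$ has eigenvalues $-1\pm i\pi/\Delta$, so $\mathcal P$ acts as $-e^{-\Delta}I$. On the span of $1$ and $s_1s_2$, $W$ depends only on $\alpha-\beta$. Replacing $(\alpha,\beta)$ by $(-\beta,-\alpha)$ thus leaves $\mathcal P$ unchanged. $\square$

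With no restriction on eigenvalues, we can still improve the standard guarantee $\bar\lambda\Delta<\pi/A$ by a factor of order $\sqrt A$ for a fixed menu.

**Proposition 4.2.** *Let $W,W'\in\mathcal G(\bar\lambda)$ satisfy $e^{\Delta W}=e^{\Delta W'}$. If*
$$
\bar\lambda\Delta\le\frac{2}{(Y+1)\sqrt A},
$$
*then $W'=W$.*

## 5. Conclusion

Under positivity and non-resonance, aliasing in the baseline model of KLX occurs only with binary choice. With three or more alternatives, periodic observations identify the same CCPs and clocks as continuous ones. With two alternatives and known relative revision rates, this is guaranteed exactly up to $\bar\lambda\Delta=\pi$, whatever the number of agents.

We leave three questions open. We do not know whether resonance can create aliasing in the baseline model with three or more alternatives. We do not know whether $\pi$ remains the binary threshold when relative rates are unknown. Finally, our results concern identification, and they do not say how fast estimation deteriorates as $A$ or $\Delta$ grows.

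## Appendix A. Proofs

Throughout, $D=W-W'$. We say that a matrix has *range* at most $b$ if its $(y,z)$ entry vanishes whenever $d(y,z)>b$. The range of a product is at most the sum of the ranges.

### A.1. Proof of Proposition 2.1

(i) Define $(T_af)(y)=\sum_vP_a(v\mid y)f(y_a^v)$. Then $W+\Lambda I=\sum_a\lambda_aT_a$. By Assumption 1(i), $T_af$ does not depend on $y_a$.

Let $\nu(y)=\prod_a\nu_a(y_a)$, where each $\nu_a$ sums to zero. Summing first over $y_a$ gives $\nu T_af=0$ for all $a$ and $f$. Hence, $\nu W=-\Lambda\nu$. Such vectors $\nu$ span a space of dimension $Y^A$.

(ii) Multiplying $\lambda$ by $t$ multiplies all eigenvalues by $t$. For each pair of unequal eigenvalues and each integer $k\ne0$, at most one $t$ makes their difference equal to $ik\omega$. This proves the first claim.

By continuity of eigenvalues, the set of $\lambda$ violating Assumption 2 is relatively closed in the positive orthant. It meets each ray in a countable set. Integration in polar coordinates shows that it is null.

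(iii) By Assumption 2, the map $x\mapsto e^{\Delta x}$ is injective on the spectrum of $W$. Its derivative does not vanish. So there is a function $g$, analytic near the spectrum of $\mathcal P$, with $g(e^{\Delta x})=x$ near the spectrum of $W$. Then $W=g(\mathcal P)$, which is a polynomial in $\mathcal P$ by Hermite interpolation. This proves the first claim.

If $e^{\Delta W'}=\mathcal P$, then $W'$ commutes with $\mathcal P$ and hence with $W$. Thus, $e^{\Delta D}=I$. The zeros of $e^{\Delta x}-1$ are simple and form the set $i\omega\mathbb Z$. Therefore, the minimal polynomial of $D$ has simple roots, all in $i\omega\mathbb Z$. $\blacksquare$

### A.2. Proof of Proposition 3.1

**Step 1: Equation (1).** This step holds for every $Y\ge1$. By Proposition 2.1(iii), $WW'=W'W$. Fix $a$ and the choices of the other agents, and use the notation of Section 3.1. On the resulting $Y+1$ configurations,
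$$
W(l,j)=r_j-(\lambda_a+o_j)\mathbf 1(l=j).
$$
If $l\ne j$, every configuration within distance one of both $l$ and $j$ is among these $Y+1$. Using $\sum_kr_k=\lambda_a$, we get
$$
(WW')(l,j)=\lambda_ar'_j-r_j(\lambda'_a+o'_j)-(\lambda_a+o_l)r'_j=-r_j(\lambda'_a+o'_j)-o_lr'_j .
$$
Likewise, $(W'W)(l,j)=-r'_j(\lambda_a+o_j)-o'_lr_j$. Equating the two and dividing by $r_j>0$ gives (1).

**Step 2: The CCPs.** Let $j,k,l$ be distinct. Subtracting (1) for the pair $(k,j)$ from (1) for the pair $(k,l)$ gives
$$
o'_j-o'_l=\rho_k(o_j-o_l).
$$
Substitute this into (1), and let $\bar\rho=\lambda'_a/\lambda_a$. We obtain
$$
(\rho_k-\rho_j)(o_j-o_l)=\lambda_a(\rho_j-\bar\rho). \tag{2}
$$
Note that $\bar\rho=\sum_jP_a(j\mid y)\rho_j$ is an average with positive weights.

Suppose the ratios are not all equal. Let $j$ maximize them and $l$ minimize them, so that $\rho_l<\bar\rho<\rho_j$. Since $Y\ge2$, there is a third alternative $k$.

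In (2), the right side is positive and $\rho_k-\rho_j\le0$. Hence, $o_j<o_l$. Now exchange $j$ and $l$ in (2). The right side is negative and $\rho_k-\rho_l\ge0$. Hence, $o_l<o_j$, a contradiction.

So $\rho_j=\bar\rho$ for all $j$, which means $P'_a(\cdot\mid y)=P_a(\cdot\mid y)$. Since $a$ and $y$ were arbitrary, (i) follows.

**Step 3: The clocks.** This step also holds for every $Y\ge1$. Suppose $e^{\Delta W'}=\mathcal P$ and $P'=P$. Then
$$
\operatorname{tr}D^2=\sum_yD(y,y)^2+\sum_a(\lambda_a-\lambda'_a)^2\sum_y\sum_{v\ne y_a}P_a(v\mid y)P_a(y_a\mid y).
$$
The eigenvalues of $D$ are purely imaginary, so $\operatorname{tr}D^2\le0$. By positivity, $\lambda'=\lambda$. Together with (i), this proves (ii). $\blacksquare$

### A.3. Proof of Proposition 3.2

Let a second structure generate $\mathcal P$. Adding (1) for the pairs $(0,1)$ and $(1,0)$ gives
$$
2\lambda'_a=\lambda_a(\rho_0+\rho_1)+(\rho_0-\rho_1)(o_0-o_1).
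$$
Since $\lambda_a=r_0+r_1$ and $\lambda'_a=\rho_0r_0+\rho_1r_1$, this becomes
$$
(\rho_0-\rho_1)\big[(o_0+r_1)-(o_1+r_0)\big]=0 .
$$
The bracket is the difference between the exit rates at two adjacent configurations, so it is nonzero. Hence, $\rho_0=\rho_1$ and $P'=P$. Step 3 of Section A.2 gives $\lambda'=\lambda$.

For fixed $P$, the bracket is a linear form in $\lambda$. Its coefficient on $\lambda_a$ is $2P_a(1\mid y)-1$. If no CCP equals $1/2$, ties therefore occur only on finitely many hyperplanes. $\blacksquare$

### A.4. Proof of Proposition 3.3

(i) The real matrix $D$ has purely imaginary eigenvalues, so $\operatorname{tr}D=0$. Since $\operatorname{tr}W=-2^{A-1}\Lambda$, we get $\Lambda'=\Lambda$. Proportionality gives $\lambda'=\lambda$.

Write functions of $y$ as multilinear polynomials in $s_a=2y_a-1$, and let $\partial_a$ be the derivative in $s_a$. Put
$$
u_a=2P_a(1\mid y)-1,\qquad \delta_a=u_a-u'_a .
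$$
Neither depends on $s_a$. Let $y^a$ be $y$ with Agent $a$'s choice switched. Then
$$
w_a(y):=W(y,y^a)=\tfrac{\lambda_a}2(1-s_au_a),\qquad d_a(y):=D(y,y^a)=-\tfrac{\lambda_a}2s_a\delta_a .
$$
For $a\ne b$, the entry of $WD-DW=0$ from $y$ to $(y^a)^b$ equals $B_{ab}+B_{ba}$, where
$$
B_{ab}=w_a(y)d_b(y^a)-d_b(y)w_a(y^b).
$$
Fix the choices of all agents other than $a$ and $b$. Write $u_a=\alpha+Js_b$ and $\delta_b=\gamma+\kappa s_a$, so that $\kappa=\partial_a\delta_b$. Then
$$
\begin{aligned}
\frac{4B_{ab}}{\lambda_a\lambda_b}
&=-s_b\big[(1-\alpha s_a-Js_as_b)(\gamma-\kappa s_a)-(\gamma+\kappa s_a)(1-\alpha s_a+Js_as_b)\big]\\
&=2\kappa s_as_b-2\kappa\alpha s_b+2\gamma Js_a .
\end{aligned}
$$
The coefficient of $s_as_b$ in $B_{ab}+B_{ba}$ must vanish. Hence, for all choices of the other agents,
$$
\partial_a\delta_b+\partial_b\delta_a=0. \tag{3}
$$
We now use the classical argument that an infinitesimal rigid motion is affine. For distinct $a,b,c$, three applications of (3) give
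$$
\partial_c\partial_b\delta_a=-\partial_c\partial_a\delta_b=\partial_a\partial_b\delta_c=-\partial_b\partial_c\delta_a .
$$
So all second derivatives of $\delta_a$ vanish, and $\delta_a$ is affine. By (3), the constants $K_{ab}=\partial_b\delta_a$ are antisymmetric. Since $P_a(1\mid y)-P'_a(1\mid y)=\delta_a/2$, part (i) follows.

(ii) We have $D1=0$ and $Ds_a=-2s_ad_a=\lambda_a\delta_a$. Thus, the space $V$ of affine functions is invariant under $D$.

Equip $V$ with the $\ell^1$ norm of the coefficients in the basis $1,s_1,\dots,s_A$. For a real affine function, this norm equals its maximum absolute value over configurations. By positivity, $|\delta_a|<2$ everywhere. Hence, the operator norm of $D$ on $V$ is below $2\bar\lambda$.

If $\bar\lambda\Delta\le\pi$, then $2\bar\lambda\le\omega$. The eigenvalues of $D$ lie in $i\omega\mathbb Z$, so all its eigenvalues on $V$ are zero. Since $D$ is diagonalizable, it vanishes on $V$. Thus, $\delta_a=0$ for every $a$.

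(iii) Rescale time so that $\bar\lambda=1$. Let Agents 1 and 2 behave as in Example 1. Choose $\theta\in(\omega-1,1)$ with $\theta\Delta\notin\pi\mathbb Z$, and set $\theta'=\theta-\omega$. Let every other agent be isolated and pick each alternative with probability $1/2$.

In both structures, $\mathcal P$ is the Kronecker product of the transition matrix of the pair with those of the isolated agents. So the two structures generate the same data. The isolated agents contribute real eigenvalues. Hence, the difference of any two eigenvalues of $W$ has imaginary part in $\{0,\pm\theta,\pm2\theta\}$, and Assumption 2 holds. $\blacksquare$

### A.5. Proof of Proposition 4.1

Rescale time so that $\bar\lambda=1$, and suppose $D\ne0$. By Proposition 2.1(iii), $D$ commutes with $W$ and $W'$ and is diagonalizable. Its eigenvalues lie in $\{ik\omega:|k|\le K\}$ for a smallest integer $K\ge1$. Since $D$ is real, $iK\omega$ is an eigenvalue.

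The minimal polynomial of $D$ has degree at most $2K+1$, and $D$ has range at most one. Therefore,
$$
\text{every polynomial in }D\text{ has range at most }2K. \tag{4}
$$

**Step 1: A polynomial inequality.** *Let $F$ be a real polynomial of degree at most $2K$. If $F>0$ and $dF/dt\ge MF$ on $[0,1]$, then $M\le4K$.*

We use Gauss–Laguerre quadrature with $K+1$ nodes (Szegő, 1975, Chapters III and V). There are positive nodes $x_j$ and positive weights $m_j$ such that
$$
\int_0^\infty e^{-x}h(x)\,dx=\sum_jm_jh(x_j)
$$
for every polynomial $h$ of degree at most $2K+1$. The nodes are the eigenvalues of the symmetric tridiagonal matrix with diagonal $1,3,\dots,2K+1$ and off-diagonal $1,2,\dots,K$. Its row sums are at most $\max\{4K-2,\,3K+1\}\le4K$. Hence, $x_j\le4K$.

Suppose $M>4K$. Then $H=dF/dt-4KF$ is positive on $[0,1]$. This yields the contradiction
$$
0<\sum_jm_jH\!\left(\frac{x_j}{4K}\right)=4K\int_0^\infty e^{-4Kt}H(t)\,dt=-4KF(0)<0 .
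$$

**Step 2: Few agents have very different rates.** *Fix $y$ and $\eta>0$. Suppose each of $n$ distinct agents $a$ has a move from $y$ to an adjacent configuration $y^{(a)}$ with $D(y,y^{(a)})\ge\eta W(y,y^{(a)})$. Then $n\eta\le4K$.*

Let $z$ be the configuration obtained by making all $n$ moves. For $t\in[0,1]$, define
$$
W_t=W'+tD,\qquad F(t)=(W_t^n)(y,z).
$$
By commutation,
$$
F(t)=\sum_j\binom njt^j\,\big(D^j(W')^{n-j}\big)(y,z).
$$
If $j>2K$, then by (4) the $j$-th matrix has range at most $2K+n-j<n=d(y,z)$. So $F$ has degree at most $2K$.

Since $d(y,z)=n$, only the $n!$ orderings of the chosen moves contribute to $(W_t^n)(y,z)$. No diagonal entry appears. Thus,
$$
F(t)=\sum_aW_t(y,y^{(a)})\,(W_t^{n-1})(y^{(a)},z),
$$
where the sum runs over the $n$ agents and all factors are positive. Using commutation again,
$$
\frac{dF}{dt}=n\,(DW_t^{n-1})(y,z)=n\sum_aD(y,y^{(a)})\,(W_t^{n-1})(y^{(a)},z).
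$$
On each chosen move out of $y$, we have $D\ge\eta W\ge\eta W_t$. Hence, $dF/dt\ge n\eta F$, and Step 1 proves the claim.

This argument uses only commutation, ranges, and positivity at distance one. It therefore also applies with $W$ and $W'$ exchanged, and to the transposed matrices.

**Step 3: Row and column bounds.** Fix $y$. Let $\eta_a\in[0,1]$ be the positive part of $\max_{v\ne y_a}D(y,y_a^v)/W(y,y_a^v)$. By Step 2, the $n$-th largest $\eta_a$ is at most $\min\{1,4K/n\}$. Therefore,
$$
\sum_a\eta_a^2\le4K+16K^2\sum_{n>4K}n^{-2}\le8K .
$$
Since $\sum_{v\ne y_a}W(y,y_a^v)^2\le1$, the squares of the positive off-diagonal entries in row $y$ of $D$ sum to at most $8K$. Exchanging $W$ and $W'$ gives the same bound for the negative entries.

For columns, we apply the argument to the transposes. Each agent now contributes $Y$ incoming rates, each at most one. Altogether, for every $y$,
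$$
\sum_{x\ne y}D(y,x)^2\le16K,\qquad\sum_{x\ne y}D(x,y)^2\le16KY. \tag{5}
$$

**Step 4: The largest eigenvalue.** The spectral projection of $D$ for $iK\omega$ is a nonzero polynomial in $D$. Take a nonzero column, indexed by $z$, and scale it to a vector $u$ of Euclidean norm one. Then $Du=iK\omega u$. By (4), $u$ is supported on
$$
B=\{y:d(y,z)\le2K\}.
$$
Take the imaginary part of $u^*Du=iK\omega$. The diagonal terms are real, so
$$
K\omega\le\sum_{\substack{x,y\in B\\ d(x,y)=1}}|u(x)|\,|D(x,y)|\,|u(y)| .
$$
For each ordered pair $(x,y)$, let $a$ be the agent at which the two differ. We split the sum in two.

First, take the pairs with $y_a\ne z_a$. Each $y\in B$ is the second element of at most $2KY$ of them. By Cauchy–Schwarz and the first bound in (5), they contribute at most
$$
\Big(\sum|u(x)|^2D(x,y)^2\Big)^{1/2}\Big(\sum|u(y)|^2\Big)^{1/2}\le\sqrt{16K}\,\sqrt{2KY}.
$$
Second, take the pairs with $y_a=z_a$. Then $x_a\ne z_a$, so each $x\in B$ is the first element of at most $2K$ of them. By the second bound in (5), they contribute at most
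$$
\Big(\sum|u(x)|^2\Big)^{1/2}\Big(\sum D(x,y)^2|u(y)|^2\Big)^{1/2}\le\sqrt{2K}\,\sqrt{16KY}.
$$
Hence, $K\omega\le8K\sqrt{2Y}$. It follows that
$$
\Delta\ge\frac{\pi}{4\sqrt{2Y}}>\frac1{2\sqrt Y},
$$
contrary to the hypothesis. $\blacksquare$

### A.6. Proof of Proposition 4.2

Rescale time so that $\bar\lambda=1$, and suppose $W\ne W'$. Define the linear map $L(X)=WX-XW'$ on matrices, so that $e^{sL}(I)=e^{sW}e^{-sW'}$.

The fixed space of $e^{\Delta L}$ is invariant under $L$ and contains $I$. On this space, $L$ is diagonalizable with eigenvalues in $i\omega\mathbb Z$. Therefore,
$$
e^{sW}e^{-sW'}=\sum_{|k|\le K}e^{ik\omega s}X_k,\qquad L(X_k)=ik\omega X_k .
$$
The left side is real and nonconstant, so we can take $K\ge1$ and $X_K\ne0$.

The $(y,z)$ entry of the left side vanishes to order at least $d(y,z)$ at $s=0$. After multiplication by $e^{iK\omega s}$, it is a polynomial of degree at most $2K$ in $e^{i\omega s}$. So it is identically zero if $d(y,z)>2K$. Hence, $X_K$ has range at most $b=\min\{2K,A\}$.

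Let $t=\sqrt{A/b}\ge1$, and choose $(y,z)$ to maximize $t^{d(y,z)}|X_K(y,z)|$. Then $X_K(y,z)\neq0$ and $d(y,z)\le b$. The eigenvalue equation reads
$$
\big(iK\omega-W(y,y)+W'(z,z)\big)X_K(y,z)=\sum_{x\ne y}W(y,x)X_K(x,z)-\sum_{x\ne z}X_K(y,x)W'(x,z).
$$
The left side has modulus at least $K\omega|X_K(y,z)|$.

On the right side, the rates belonging to any one agent $a$ sum to at most $1+Y$. If $y_a\ne z_a$, the entries of $X_K$ that they multiply have modulus at most $t|X_K(y,z)|$. If $y_a=z_a$, the distance increases by one, so these entries have modulus at most $|X_K(y,z)|/t$. Thus,
$$
K\omega\le(Y+1)\Big(bt+\frac At\Big)=2(Y+1)\sqrt{Ab}\le2(Y+1)\sqrt{2AK}.
$$
Since $K\ge1$, we obtain
$$
\Delta\ge\frac{\pi}{\sqrt2\,(Y+1)\sqrt A}>\frac2{(Y+1)\sqrt A},
$$
contrary to the hypothesis. $\blacksquare$
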